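# The norms in which marked empirical processes converge: a characterization and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsukuda and Nishiyama proved that an empirical process marked by martingale differences converges weakly in $L^2(\mathbb R,\nu)$, without smoothness conditions on the covariates. We assume only convergence of the conditional variances and the Lindeberg condition. For atomless $\nu$, we determine all rearrangement invariant norms in which weak convergence then holds. They include every $L^p$ norm with $p<\infty$, the Orlicz norm of $\exp L^2$, and certain stronger norms. The boundary is a norm of Schreier type, in which the process is always bounded in probability but need not converge. The characterization remains the same under the original, stronger assumptions. We also extend the weighted limit theorem and give two applications to goodness-of-fit testing.

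## 1. Introduction and main results

How strong can a norm be if marked empirical processes are to converge in it under the hypotheses of the martingale central limit theorem alone? We first fix the notation needed to answer this question.

For each $n$, let $\{X_i^n\}_{i\ge0}$ be a real adapted sequence and $\{m_i^n\}_{i\ge1}$ a martingale difference sequence for a filtration $\{\mathcal F_i^n\}_{i\ge0}$. Put $v_i^n=E[(m_i^n)^2\mid\mathcal F^n_{i-1}]$ and
$$
Z_n(x)=\sum_{i=1}^n1\{X^n_{i-1}\le x\}\,m_i^n,\qquad V_n(x)=\sum_{i=1}^n1\{X^n_{i-1}\le x\}\,v_i^n .
$$

**Assumption 1.1.** (i) There is a finite continuous function $\Psi$ on $[-\infty,\infty]$ such that $V_n(x)\to^p\Psi(x)$ for every $x\in[-\infty,\infty]$.

(ii) For every $\epsilon>0$, $\sum_{i=1}^nE[(m_i^n)^21\{|m_i^n|>\epsilon\}\mid\mathcal F^n_{i-1}]\to^p0$.

The limit process is $G=B\circ\Psi$, where $B$ is a standard Brownian motion.

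Let $\nu$ be a finite Borel measure on $\mathbb R$, normalized to have mass one, and let $\|\cdot\|_p$ be the norm of $L^p(\nu)$. Call a finite set $A\subset\{1,2,\dots\}$ *admissible* if it is empty or $\#A\le2^{\min A}$. For a sequence $a=(a_k)_{k\ge1}$ put
$$
|a|_{\mathcal S}=\sup_{A\text{ admissible}}\Big(\sum_{k\in A}a_k^2\Big)^{1/2}.
$$
For $f\in L^\infty(\nu)$ and $1\le q\le\infty$ define
$$
\alpha_k(f)=2^{-k/2}\|f\|_{2^k}\quad(k\ge1),\qquad \|f\|_{[q]}=\|\alpha(f)\|_{\ell^q},\qquad \|f\|_{\mathcal S}=|\alpha(f)|_{\mathcal S}.
$$
Then
$$
\|f\|_{[\infty]}\le\|f\|_{\mathcal S}\le\|f\|_{[2]}\le\|f\|_\infty .
$$
As is well known, $\|\cdot\|_{[\infty]}$ is equivalent to the norm of $\exp L^2$, the Orlicz space of the function $e^{t^2}-1$.

The paths of $Z_n$ and $G$ are bounded, so it is enough to consider norms $N$ on $L^\infty(\nu)$. Two conditions on $N$ will be used.

**(N1)** There is a constant $C$ such that $N(f)\le C\|f\|_{\mathcal S}$ for all $f$.

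**(N2)** $N(f_j)\to0$ whenever $\sup_j\|f_j\|_{\mathcal S}<\infty$ and $\|f_j\|_{[\infty]}\to0$.

Condition (N2) implies (N1). *Weak convergence in $N$* means weak convergence in the normed space $(L^\infty(\nu),N)$, as defined in van der Vaart and Wellner (1996, Section 1.3). Under (N1) this space is separable and $Z_n$, $G$ are Borel measurable, because on uniformly bounded sets convergence in $L^1(\nu)$ implies convergence in $\|\cdot\|_{[2]}$.

Our first theorem is proved in Section 2.

**Theorem 1.1.** *Let Assumption 1.1 hold.*

*(a) If $N$ satisfies (N1), then $N(Z_n)=O_P(1)$.*

*(b) If $N$ satisfies (N2), then $Z_n$ converges weakly to $G$ in $N$.*

*Remark 1.1.* Theorem 1.1 of Tsukuda and Nishiyama (2018) is the case $N=\|\cdot\|_2$ of (b), under stronger hypotheses. Besides (i) for finite $x$, they require:

- a Lyapunov condition;
- that all $X_i^n$ have the law of a single variable $X$;
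- that $v_i^n\le c_i^n\phi(X_{i-1}^n)$, with $\sup_n\sum_ic_i^n<\infty$ and $E\phi(X)<\infty$.

The first requirement implies (ii). The other two give $E[V_n(\infty)-V_n(x)]\le CE[\phi(X)1\{X>x\}]$, and hence (i) at $x=\infty$.

We now state the converse. Let $f^*(t)=\inf\{s\ge0:\nu(|f|>s)\le t\}$. A norm $N$ is *rearrangement invariant* if $f^*\le g^*$ implies $N(f)\le N(g)$.

Suppose that $\nu$ is atomless, with distribution function $F$. Call an array *elementary* if

- $m_i^n=\varepsilon_i/\sqrt n$, where the $\varepsilon_i$ are independent symmetric signs;
- every $X_i^n$ has law $\nu$;
- $\sup_x|V_n(x)-F(x)|\to^p0$.

Such an array satisfies Assumption 1.1 with $\Psi=F$, and also all the hypotheses listed in Remark 1.1.

**Theorem 1.2.** *Let $\nu$ be atomless and $N$ rearrangement invariant.*

*(a) If (N1) fails, there is an elementary array for which $N(Z_n)$ is not bounded in probability.*

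*(b) If (N2) fails, there is an elementary array for which $Z_n$ does not converge weakly to $G$ in $N$.*

Thus, among rearrangement invariant norms, (N2) is necessary and sufficient for the limit theorem. Moreover, up to equivalence, $\|\cdot\|_{\mathcal S}$ is the strongest such norm in which $Z_n$ must be bounded in probability. Section 3 proves Theorem 1.2 and the following consequences.

**Corollary 1.1.** *Let $\nu$ be atomless, and consider all arrays satisfying Assumption 1.1.*

*(i) Let $\Phi$ be a finite Young function. Weak convergence in the Orlicz norm of $L^\Phi(\nu)$ holds for all these arrays if and only if $\limsup_{t\to\infty}t^{-2}\log\Phi(t)<\infty$.*

*(ii) Weak convergence in $\|\cdot\|_{[q]}$ holds for all these arrays if and only if $q>2$. For $q\le2$, and for the norm $\|\cdot\|_\infty$, even boundedness in probability can fail.*

*(iii) Weak convergence in $\|\cdot\|_{\mathcal S}$ can fail, although $\|Z_n\|_{\mathcal S}=O_P(1)$ always holds.*

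Next we add a Borel weight $w\ge0$. Fix $2\le p<\infty$. Put $\Theta_n=V_n$ if $p=2$, and otherwise
$$
\Theta_n(x)=V_n(x)^{p/2}+\sum_{i=1}^n1\{X^n_{i-1}\le x\}E[|m_i^n|^p\mid\mathcal F^n_{i-1}].
$$

**Assumption 1.2.** (i) For each $b\in\mathbb R$, the marks $1\{X_{i-1}^n\le b\}m_i^n$ satisfy Assumption 1.1 with limit $\Psi(\cdot\wedge b)$.

(ii) $\int\Theta_nw^p\,d\nu\to^p\int\Psi^{p/2}w^p\,d\nu<\infty$.

**Theorem 1.3.** *Under Assumption 1.2, $wZ_n$ belongs to $L^p(\nu)$ with probability tending to one and converges weakly there to $wG$.*

*Remark 1.2.* The case $p=2$ contains Theorem 1.2 of Tsukuda and Nishiyama (2018). Their hypotheses include a local Lyapunov condition and the convergence $E|V_n(x)-\Psi(x)|\to0$, with a $w^2\nu$-integrable majorant. These imply Assumption 1.2. Their further integrability condition on $w^{2+\delta}$ is not needed. Theorem 1.3 is deduced from Theorem 1.1 by localization in Section 4.

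Koul and Stute (1999) and Escanciano (2007) proved convergence of marked empirical processes in the uniform metric, under regularity conditions on conditional laws. Our theorems do not contain theirs. Corollary 1.1(ii) shows that uniform convergence does require something beyond Assumption 1.1, even for elementary arrays. For $L^2$ alone, one can also appeal to martingale central limit theorems in Hilbert space, such as that of Jakubowski (1980). The main new ingredients here are the maximal inequality of Lemma 2.1 and the matching construction of Section 3. Sections 5 and 6 give applications.

*Remark 1.3.* Several ideas are borrowed.

- Admissible sets are a variant of those of Schreier (1930). Norms defined through the growth of $\|f\|_p$ belong to extrapolation theory; see Astashkin and Milman (2020).
- The upper bound uses partitions of doubly exponential size (Talagrand, 2005), truncation depending on the chaining level (Ossiander, 1987), and a known self-normalized inequality (Lemma 2.3).
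- That adaptive bisection defeats uniform laws for half-lines is known from Littlestone (1988) and Rakhlin, Sridharan and Tewari (2015); see also Mineiro and Howard (2023). Bisecting according to sums of blocks of signs is a device of Ben-David, Pál and Shalev-Shwartz (2009). Our construction runs many such searches inside one another, so that they use the same observations.

## 2. Proof of Theorem 1.1

In this section $C$ denotes a universal constant. Throughout the paper, $\tau_k=2^{-2^k}$.

For $\delta>0$ choose $-\infty=x_0<\dots<x_J=\infty$ with $\Psi(x_j)-\Psi(x_{j-1})\le\delta$. Put $\Pi_\delta f(x)=f(x_{j-1})$ for $x_{j-1}\le x<x_j$. The theorem rests on two lemmas.

**Lemma 2.1.** *Let $\{X_i\}$ be adapted and let $\{m_i\}$ be square integrable martingale differences. For every probability measure $\nu$, the process $Z(x)=\sum_{i=1}^n1\{X_{i-1}\le x\}m_i$ satisfies*
$$
E\|Z\|_{\mathcal S}\le C\Big(\sum_{i=1}^nEm_i^2\Big)^{1/2}.
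$$

**Lemma 2.2.** *Let Assumption 1.1 hold with square integrable marks. For each $\delta>0$ there are events $\Omega_n$ such that $P(\Omega_n)\to1$ and*
$$
E\big[1_{\Omega_n}\|Z_n-\Pi_\delta Z_n\|_{[\infty]}^2\big]\le16\delta .
$$

To deduce the theorem, replace $m_i^n$ by $m_i^n1\{v_1^n+\dots+v_i^n\le\Psi(\infty)+1\}$. The indicator is predictable, and the array is unchanged with probability tending to one. We may therefore assume $\sum_iE(m_i^n)^2\le\Psi(\infty)+1$. Lemma 2.1 then gives (a).

For (b), the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device give convergence of the finite-dimensional distributions. Hence $\Pi_\delta Z_n$ converges weakly to $\Pi_\delta G$ in $N$. Also $\Pi_\delta G\to G$ uniformly, almost surely, as $\delta\to0$.

Put $R_n=Z_n-\Pi_\delta Z_n$. Then
$$
\|R_n\|_{\mathcal S}\le\|Z_n\|_{\mathcal S}+\max_j|Z_n(x_j)|,
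$$
and the maximum converges in law to a variable bounded by $\sup_x|G(x)|$. So, given $\eta>0$, there is $M$ independent of $\delta$ such that $\limsup_nP(\|R_n\|_{\mathcal S}>M)\le\eta$.

By (N2) there is $\epsilon>0$ such that $\|f\|_{\mathcal S}\le M$ and $\|f\|_{[\infty]}\le\epsilon$ imply $N(f)\le\eta$. Lemma 2.2 now yields
$$
\limsup_nP(N(R_n)>\eta)\le\eta+16\delta/\epsilon^2 .
$$
Since $\eta$ is arbitrary, the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) gives (b). ∎

### 2.1. Proof of Lemma 2.1

We use Lemmas 2.3 and 2.4, which are proved in Section 2.3. By scaling, it suffices to show $E\|Z\|_{\mathcal S}\le C$ when $\sum_iEm_i^2\le1$.

*Step 1: reduction to increments.* Let $F^{-1}$ be the quantile function of $\nu$, and put $Y_i=\nu((-\infty,X_{i-1}))$. For Lebesgue almost every $u$,
$$
Z(F^{-1}(u))=\sum_i1\{Y_i<u\}m_i .
$$
Terms with $Y_i=1$ can be discarded. We may thus work on $[0,1)$ with Lebesgue measure, with $Z(u)=\sum_i1\{Y_i<u\}m_i$ and predictable $Y_i\in[0,1)$.

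Let $\mathcal P_k$ be the partition of $[0,1)$ into dyadic intervals $[a,a+\tau_k)$. Let $\pi_k(u)$ be the left endpoint of the cell containing $u$, and put
$$
D_k(u)=\sum_i1\{\pi_k(u)\le Y_i<\pi_{k+1}(u)\}m_i .
$$
By left continuity, $Z=Z\circ\pi_1+\sum_{k\ge1}D_k$. Orthogonality gives $E\|Z\circ\pi_1\|_\infty\le3$ and $E\|D_k\|_2^2\le\tau_k$. By Lemma 2.4 and the bound $|a|_{\mathcal S}\le\sum_k|a_k|$, it remains to prove
$$
E\,\big|(2^{-k/2}\|D_k\|_\infty)_{k\ge1}\big|_{\mathcal S}\le C.\tag{2.1}
$$

*Step 2: removing large marks and heavily used cells.* Let $\theta_k=2^{-k/2}$, and define
$$
m_{k,i}=m_i1\{m_i^2\le\theta_k\}-E[m_i1\{m_i^2\le\theta_k\}\mid\mathcal F_{i-1}],
$$
$$
q_{k,i}=m_{k,i}^2+E[m_{k,i}^2\mid\mathcal F_{i-1}],\qquad q_i=2m_i^2+3E[m_i^2\mid\mathcal F_{i-1}],\qquad Q=\sum_iq_i .
$$
Then
$$
q_{k,i}\le\min(q_i,5\theta_k),\quad EQ\le5,\quad \sum_iEm_{k,i}^2\le1,\quad \sum_iE|m_i-m_{k,i}|\le2\theta_k^{-1/2}.
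$$

Call $i$ *$k$-light* if
$$
\sum_{l<i}1\{\pi_{k+1}(Y_l)=\pi_{k+1}(Y_i)\}\,q_{k,l}\le\theta_k,
$$
and *$k$-heavy* otherwise. This classification is $\mathcal F_{i-1}$-measurable. Define random measures
$$
\mu(I)=\sum_iq_i1\{Y_i\in I\},\qquad \mu_k(I)=\sum_{i\ k\text{-light}}q_{k,i}1\{Y_i\in I\}.
$$
Considering the last $k$-light index in a cell, we obtain
$$
\mu_k\le\mu,\qquad \mu_k(I)\le6\theta_k\quad(I\in\mathcal P_{k+1}).\tag{2.2}
$$

For $I\in\mathcal P_{k+1}$, let $W_I$ be the sum of $m_{k,i}$ over the $k$-heavy $i$ with $Y_i\in I$. A cell containing such an index has $\mu(I)>\theta_k$, so at most $Q/\theta_k$ of the $W_I$ are nonzero. Also $E\sum_IW_I^2\le1$. The Cauchy–Schwarz inequality gives $E\sum_I|W_I|\le(5/\theta_k)^{1/2}$.

Now put
$$
D_k'(u)=\sum_{i\ k\text{-light}}1\{\pi_k(u)\le Y_i<\pi_{k+1}(u)\}m_{k,i}.
$$
The interval $[\pi_k(u),\pi_{k+1}(u))$ is a union of cells of $\mathcal P_{k+1}$. Hence
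$$
E\|D_k-D_k'\|_\infty\le(2+\sqrt5)\,2^{k/4}.
$$
After multiplication by $2^{-k/2}$, these bounds are summable. It therefore suffices to prove (2.1) with $D_k'$ in place of $D_k$.

*Step 3: one bound for all levels.* Let $\kappa_k(u)=2^{-k}+\mu_k([\pi_k(u),\pi_{k+1}(u)))$, and put
$$
\Gamma=\sum_{k\ge1}2^{-k}\int_0^1(2^k\kappa_k(u))^{-1/2}\exp\Big(\frac{D_k'(u)^2}{2\kappa_k(u)}\Big)\,du .
$$
Lemma 2.3 with $\rho=2^{-k}$ gives $E\Gamma\le1$. The $k$th integrand is constant on cells of $\mathcal P_{k+1}$, and $\kappa_k\le1+Q$. Thus, for all $k$ and $u$,
$$
\frac{D_k'(u)^2}{2\kappa_k(u)}\le\log\big(2^{3k/2}\tau_{k+1}^{-1}\Gamma\sqrt{1+Q}\big)\le2^k(2+\Gamma+Q).
$$
Let $I_k\in\mathcal P_k$ contain a maximizer of $|D_k'|$. Then
$$
2^{-k}\|D_k'\|_\infty^2\le2(2+\Gamma+Q)\big(2^{-k}+\mu_k(I_k)\big).\tag{2.3}
$$

*Step 4: summation over an admissible set.* We claim that, pathwise, every nonempty finite set $A$ satisfies
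$$
\sum_{k\in A}\mu_k(I_k)\le Q+6\,\#A\;\theta_{\min A}.\tag{2.4}
$$
Call $l\in A$ a child of $k$ if $k$ is the largest element of $A$ with $k<l$ and $I_l\subset I_k$. Let $I_k^\circ$ be $I_k$ with the intervals of all its children removed.

The sets $I_k^\circ$ are pairwise disjoint. Indeed, if $k<l$ and $I_k$ meets $I_l$, then $I_l\subset I_k$. The smallest $l'\in A$ with $l'>k$ and $I_l\subset I_{l'}$ is then a child of $k$, so $I_l$ misses $I_k^\circ$.

The interval of a child of $k$ lies in one cell of $\mathcal P_{k+1}$. By (2.2),
$$
\mu_k(I_k)\le\mu(I_k^\circ)+6\theta_k\,\#\{\text{children of }k\}.
$$
Each index is a child at most once, so summation proves (2.4).

Finally, let $A$ be admissible and $r=\min A$. The set $A\cap[r,2r)$ has at most $r$ elements, and $A\cap[2r,\infty)$ has at most $2^r$. Applying (2.4) to both gives
$$
\sum_{k\in A}\mu_k(I_k)\le2Q+6r2^{-r/2}+6\le2Q+13 .
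$$
Together with (2.3), this shows
$$
\big|(2^{-k/2}\|D'_k\|_\infty)_{k\ge1}\big|_{\mathcal S}\le C(1+\Gamma+Q).
$$
Taking expectations proves the lemma. ∎

### 2.2. Proof of Lemma 2.2

Under the conditional Lindeberg condition and tightness of the total conditional variance, the sum of squared martingale differences and the sum of their conditional variances differ by $o_P(1)$ (Hall and Heyde, 1980, Theorem 2.23). Hence
$$
\sum_i1\{x_{j-1}<X_{i-1}^n\le x_j\}\big((m_i^n)^2+v_i^n\big)\to^p2\big(\Psi(x_j)-\Psi(x_{j-1})\big)\le2\delta .
$$
Let $\Omega_n$ be the event that all $J$ of these sums are at most $3\delta$. Then $P(\Omega_n)\to1$.

Put $\Gamma_n=\int\exp(R_n^2/(8\delta))\,d\nu\ge1$. Lemma 2.3 with $\rho=\delta$, applied to each $R_n(x)$, gives $E[1_{\Omega_n}\Gamma_n]\le2$. Since $|y|^p\le p^{p/2}e^{y^2}$, for $p\ge2$ we have
$$
p^{-1}\|R_n\|_p^2\le8\delta\,\Gamma_n^{2/p}\le8\delta\,\Gamma_n .
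$$
Take the supremum over $p=2^k$, and then the expectation on $\Omega_n$. ∎

### 2.3. Two technical lemmas

The first lemma is known. It combines the exponential supermartingale of Bercu and Touati (2008) with the method of mixtures of de la Peña, Klass and Lai (2004).

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_n$ be square integrable martingale differences. Put $M=\sum_i\xi_i$ and $\Lambda=\sum_i(\xi_i^2+E[\xi_i^2\mid\mathcal F_{i-1}])$. For every $\rho>0$,*
$$
E\Big[\Big(\frac{\rho}{\rho+\Lambda}\Big)^{1/2}\exp\Big(\frac{M^2}{2(\rho+\Lambda)}\Big)\Big]\le1 .
$$

*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $Ee^{\lambda M-\lambda^2\Lambda/2}\le1$ for all real $\lambda$. Integrate in $\lambda$ against the centered normal law with variance $1/\rho$. ∎

**Lemma 2.4.** *Suppose that $f=\sum_{j\ge1}f_j$ almost everywhere on a probability space. Put $d_j=2^{-j/2}(\|f_j\|_\infty+\tau_j^{-1/2}\|f_j\|_2)$. Then*
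$$
\|f\|_{\mathcal S}\le C|d|_{\mathcal S},\qquad \|f\|_{[\infty]}\le C\sup_jd_j .
$$

*Proof.* For $p\ge2$,
$$
\|f_j\|_p\le\|f_j\|_\infty^{1-2/p}\|f_j\|_2^{2/p}\le\tau_j^{1/p}2^{j/2}d_j .
$$
Take $p=2^k$, and set $d_j=0$ for $j\le0$. Then
$$
\alpha_k(f)\le\sum_{s\in\mathbb Z}2^{s/2-2^s}d_{k+s},
$$
which proves the second inequality.

If $A$ is admissible, so is $(A+s)\cap[\min A,\infty)$, and $A+s$ has at most $|s|$ other elements. Singletons are admissible, so $|(d_{k+s})_{k\ge1}|_{\mathcal S}\le(1+|s|)^{1/2}|d|_{\mathcal S}$. Summing over $s$ proves the first inequality. ∎

## 3. Proof of Theorem 1.2

Put $t_i=(i-1)/n$. A *design* is a sequence $y_1,\dots,y_n\in[0,1)$ in which $y_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Let $\zeta$ be uniform on $(0,1)$ and independent of the signs. Write $\varrho(u)=u+\zeta \bmod 1$. A design defines one row of an array by
$$
\mathcal F_i^n=\sigma(\zeta,\varepsilon_1,\dots,\varepsilon_i),\qquad X^n_{i-1}=F^{-1}(\varrho(y_i)),\qquad m_i^n=\varepsilon_i/\sqrt n,
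$$
with $X_i^n=X_0^n$ for $i\ge n$. Every $X_i^n$ has law $\nu$. Moreover $Z_n=\tilde Z_n\circ F$, where
$$
\tilde Z_n(u)=n^{-1/2}\sum_{i=1}^n1\{\varrho(y_i)\le u\}\varepsilon_i .
$$
If $\max_i|y_i-t_i|$ is bounded by constants tending to zero, the array is elementary, by comparison with the equally spaced points $\varrho(t_i)$.

We need two lemmas. Dyadic intervals are closed on the left and open on the right, and $\omega_g$ denotes the modulus of continuity of $g$.

**Lemma 3.1.** *Let $K\subset\{7,8,\dots\}$ be finite. For $k\in K$ let $\delta_k=2^{-r_k}$, with integers $r_k\le2k$. Suppose that $\sum_{k\in A}\delta_k\le1/2$ for every admissible $A\subset K$.*

*Then there are dyadic intervals $T_k\subset[0,1)$ of length $\delta_k$ with the following property. For $k<l$, either $T_k\cap T_l=\emptyset$, or $T_l$ lies in one of the $2^k$ equal parts of $T_k$.*

**Lemma 3.2.** *Let $f\in L^\infty(\nu)$ satisfy $\|f\|_{\mathcal S}\le1/8$, and put $\gamma=\|f\|_{[\infty]}$. If $n$ is a sufficiently large power of two, there is a design with $\max_i|y_i-t_i|\le32\gamma^2$ such that, on an event of probability at least $1/2$,*
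$$
N(f)\le40N(Z_n-g\circ F)+N(1)\big(20\,\omega_g(32\gamma^2)+46\sqrt\gamma\big)\quad\text{for all }g\in C[0,1].\tag{3.1}
$$

The theorem follows from Lemma 3.2. In both cases there are $f_j$ with $\|f_j\|_{\mathcal S}\le1/8$ and $\|f_j\|_{[\infty]}\to0$, such that $N(f_j)\to\infty$ in case (a) and $N(f_j)\ge c>0$ in case (b). Use the design for $f_j$ in row $n_j$, where $n_1<n_2<\cdots$, and use $y_i=t_i$ in all other rows. This array is elementary. Taking $g=0$ in (3.1) proves (a).

For (b), choose a compact set $\mathcal K\subset C[0,1]$ with $P(B|_{[0,1]}\in\mathcal K)\ge3/4$. Let $O$ be the open $N$-neighbourhood of $\{g\circ F:g\in\mathcal K\}$ of radius $c/80$. Then $P(G\in O)\ge3/4$. By (3.1) and the equicontinuity of $\mathcal K$, for large $j$ we have $Z_{n_j}\notin O$ on an event of probability at least $1/2$. The portmanteau theorem excludes weak convergence. ∎

### 3.1. Proof of Lemma 3.1

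Place the intervals in order of nondecreasing $r_k$. Suppose that $T_l$ is next, and put
$$
r=r_l,\qquad K_r=\{k\in K:r_k\le r<3k\}.
$$
Note that $l\in K_r$.

The set $K_r\cap[1,r)$ is admissible, since it has fewer than $r$ elements and each element $k$ satisfies $r<3k\le2^k$. The set $K_r\cap[r,\infty)$ has fewer than $2^r$ elements, since $2^r$ of them would form an admissible set with $\sum\delta_k\ge1$. So it is admissible too. Consequently $\sum_{k\in K_r}\delta_k\le1$.

The intervals already placed with indices in $K_r$ therefore have total length at most $1-2^{-r}$. Each is a union of dyadic intervals of length $2^{-r}$. We can thus choose $T_l$ disjoint from all of them.

If $T_l$ meets an earlier interval $T_k$, then $k\notin K_r$, so $3k\le r\le2l$. Hence $k<l$ and $|T_l|\le2^{-3k}\le2^{-k}|T_k|$. Being dyadic, $T_l$ lies in one of the $2^k$ equal parts of $T_k$. ∎

### 3.2. Proof of Lemma 3.2

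*Step 1: allocation of time.* Put $a_k=2^{-k/2}f^*(\tau_{k+3})$. Markov's inequality gives $f^*(\tau_j)\le2\|f\|_{2^j}$, so
$$
a_k^2\le32\,\alpha_{k+3}(f)^2\le32\gamma^2 .
$$
If $A$ is admissible, so is $A+3$. Hence $\sum_{k\in A}a_k^2\le1/2$.

Choose $k_1\ge7$ with $f^*(\tau_{k_1+3})\ge\|f\|_\infty/2$, and let
$$
K=\{k:7\le k\le k_1,\ a_k\ge2^{-k}\}.
$$
For $k\in K$, let $\delta_k$ be the largest integer power of two not exceeding $a_k^2$. Then $\delta_k\ge4^{-k}$, and Lemma 3.1 supplies intervals $T_k$. We call the $2^k$ equal parts of $T_k$ its *rounds*. Let $n\ge2^{3k_1}$ be a power of two. Each round of $T_k$ then contains exactly $b_k=n\delta_k2^{-k}$ of the times $t_i$.

The *parent* of $l\in K$ is the largest $k<l$ with $T_l\subset T_k$. An index without a parent is a *root*. Distinct roots have disjoint intervals $T_k$, and so do distinct children of one parent.

*Step 2: the design.* Each $k\in K$ receives an open interval $H_k\subset(0,1)$, determined by the time $T_k$ begins. For a root, take a fixed $H_k\subset T_k$ of length $4^{-k}$. Given $H_k$, let $L_k$ and $I_k^0$ be its open left and right halves.

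At the start of round $e$ of $T_k$, write the middle third of $I_k^{e-1}$ as $[\beta,\beta+\lambda)$. Then proceed as follows.

1. Give each child $l$ whose interval $T_l$ lies in this round the interval $H_l=(\beta+2^{-l}\lambda,\ \beta+2^{1-l}\lambda)$.
2. If $t_i$ lies in this round but in no child's interval $T_l$, put $y_i=\beta$.
3. At the end of the round, let $s_{k,e}$ be the sum of all $b_k$ signs in the round, including those used by descendants. Let $I_k^e$ be the open right third of $I_k^{e-1}$ if $s_{k,e}>0$, and its open left third otherwise.

For $t_i\notin\bigcup_kT_k$ put $y_i=t_i$. Each $y_i$ depends only on earlier signs, so this is a design.

The intervals given to children in one round are disjoint and avoid $\beta$. The middle thirds used in different rounds are also disjoint. By induction along the parent relation,
$$
y_i\in H_k\iff t_i\in T_k,\tag{3.2}
$$
and all the points $y_i$ of round $e$ lie in the middle third of $I_k^{e-1}$. Applying (3.2) to the roots gives $|y_i-t_i|\le32\gamma^2$. Also $|H_k|\le32\gamma^2$ for all $k\in K$.

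Let $I_k=I_k^{2^k}$ be the final interval. The points of round $e$ lie to the left of $I_k$ if $s_{k,e}>0$, and to its right otherwise. By (3.2),
$$
\sum_i1\{u<y_i\le u'\}\varepsilon_i=h_k:=\sum_{e=1}^{2^k}s_{k,e}^+\qquad(u\in L_k,\ u'\in I_k).\tag{3.3}
$$

We have $|I_k|=|H_k|/(2\cdot3^{2^k})$, and a child $l$ of $k$ has $|H_l|\ge4^{-l}|I_k|$. Since $2\cdot4^j\le(4/3)^{2^j}$ for $j\ge7$, multiplication along the ancestors of $k$ gives
$$
|L_k|\ge|I_k|\ge\prod_{j=7}^k\frac{4^{-j}}{2\cdot3^{2^j}}\ge\prod_{j=7}^k4^{-2^j}\ge\tau_{k+2}.\tag{3.4}
$$

*Step 3: the favourable event.* A sum $s$ of $b$ independent signs satisfies $E(s^+)^2=b/2$. By Hölder's inequality,
$$
Es^+\ge\tfrac12(Es^2)^{3/2}(Es^4)^{-1/2}\ge\sqrt{b/12}.
$$
For fixed $k$, the rounds are deterministic and disjoint, so the $s_{k,e}$ are independent. Chebyshev's inequality gives $P(h_k<Eh_k/2)\le24\cdot2^{-k}$. Since $\delta_k\ge a_k^2/2$,
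$$
\tfrac12Eh_k\ge(n2^k\delta_k/48)^{1/2}\ge\sqrt n\,f^*(\tau_{k+3})/10 .
$$
Consider the event that $h_k\ge Eh_k/2$ for all $k\in K$ and that $1-\zeta$ belongs to no $H_k$ with $k$ a root. Its probability is at least
$$
1-\sum_{k\ge7}(24\cdot2^{-k}+4^{-k})>1/2 .
$$
On this event, $\varrho$ acts as a translation on each $H_k$.

*Step 4: comparison of rearrangements.* Work on this event. Put $D=\tilde Z_n-g$ and $\omega=\omega_g(32\gamma^2)$. For $k\in K$, (3.3) gives
$$
D(u')-D(u)\ge f^*(\tau_{k+3})/10-\omega\qquad(u\in\varrho(L_k),\ u'\in\varrho(I_k)).
$$
Throughout at least one of these two intervals, $|D|$ is therefore at least half of the right-hand side. Let $D^*$ be the rearrangement of $D$ for Lebesgue measure. By (3.4),
$$
f^*(\tau_{k+3})\le20D^*(t)+10\omega\qquad(k\in K,\ t<\tau_{k+2}).
$$
If $7\le k\le k_1$ and $k\notin K$, then instead
$$
f^*(\tau_{k+3})^2=2^ka_k^2\le a_k\le6\gamma .
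$$

Every $t\in(0,1)$ falls under one of three cases.

- If $t\ge\tau_9$, then $f^*(t)\le2\|f\|_{2^9}\le46\gamma$.
- If $\tau_{k+3}\le t<\tau_{k+2}$ with $7\le k\le k_1$, then $f^*(t)\le f^*(\tau_{k+3})$.
- If $t<\tau_{k_1+3}$, then $f^*(t)\le2f^*(\tau_{k_1+3})$.

In each case,
$$
f^*(t)\le40D^*(t)+20\omega+46\sqrt\gamma .
$$
Since $F$ maps $\nu$ to Lebesgue measure, the right-hand side is the rearrangement of $40|Z_n-g\circ F|+20\omega+46\sqrt\gamma$. Rearrangement invariance and the triangle inequality give (3.1). ∎

### 3.3. Proof of Corollary 1.1

Put $e_k=2^{k/2}1\{F\le\tau_k\}$. Then $\alpha_k(e_k)=1/2$. For finitely supported $d\ge0$, Lemma 2.4 gives
$$
\Big\|\sum_kd_ke_k\Big\|_{\mathcal S}\le C|d|_{\mathcal S},\qquad \Big\|\sum_kd_ke_k\Big\|_{[\infty]}\le C\sup_kd_k .\tag{3.5}
$$

(i) Under the growth condition, the Orlicz norm is dominated by a multiple of the $\exp L^2$ norm, so (N2) holds. Conversely, (N1) and (3.5) make the Orlicz norms of the $e_k$ bounded. Hence $\Phi(c2^{k/2})\le2^{2^k}$ for some $c>0$ and all $k$. By monotonicity of $\Phi$, this gives the growth condition.

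(ii) In any set of $m$ positive integers, the largest $\lceil m/2\rceil$ form an admissible set. Thus $\#\{k:\alpha_k(f)>t\}\le2\|f\|_{\mathcal S}^2/t^2$. For $2<q<\infty$, integration gives
$$
\|f\|_{[q]}^q\le\frac{2q}{q-2}\,\|f\|_{\mathcal S}^2\,\|f\|_{[\infty]}^{q-2},
$$
which implies (N2). For $q=\infty$, (N2) is immediate.

For the negative assertions, split the positive integers into consecutive blocks $A_1,A_2,\dots$ with $\#A_j=2^{\min A_j}$. Put $d_k=(\#A_j)^{-1/2}$ for $k\in A_j$, and $g_j=\sum_{k\in A_j}d_ke_k$.

An admissible set with minimum in $A_j$ has at most $\#A_{j+1}$ elements. It follows that $|d|_{\mathcal S}^2\le2$. By (3.5), $\|g_1+\dots+g_j\|_{\mathcal S}$ is bounded, whereas $\|g_1+\dots+g_j\|_{[2]}\ge\sqrt j/2$. So (N1) fails for $\|\cdot\|_{[2]}$ and for every larger norm.

(iii) The same functions satisfy $1/2\le\|g_j\|_{\mathcal S}\le C$ and $\|g_j\|_{[\infty]}\to0$. Hence $\|\cdot\|_{\mathcal S}$ violates (N2). ∎

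## 4. Proof of Theorem 1.3

For $b>0$ put
$$
C_b=\{x:x\le b,\ w(x)\le b\},\qquad \eta_b=\int_{C_b^c}\Psi^{p/2}w^p\,d\nu .
$$
Then $\eta_b\to0$ as $b\to\infty$, and $E\|1_{C_b^c}wG\|_p^p=\eta_bE|B(1)|^p$. The $L^p$ norm satisfies (N2). So Theorem 1.1, applied to the marks in Assumption 1.2(i), shows that $1_{C_b}wZ_n$ converges weakly to $1_{C_b}wG$ in $L^p(\nu)$.

By monotonicity, $V_n\to^p\Psi$ uniformly on $(-\infty,b]$. Therefore
$$
\int_{C_b^c}\Theta_nw^p\,d\nu\le\int\Theta_nw^p\,d\nu-\int_{C_b}V_n^{p/2}w^p\,d\nu\to^p\eta_b .\tag{4.1}
$$
Define $\Theta_{n,i}$ like $\Theta_n$, using only the first $i$ marks. The sequence $\Xi_i=\int_{C_b^c}\Theta_{n,i}w^p\,d\nu$ is predictable and nondecreasing. Let $\bar Z_n$ be the process with marks $m_i^n1\{\Xi_i\le\eta_b+1/b\}$. By (4.1), $P(\bar Z_n\ne Z_n)\to0$.

Rosenthal's inequality for martingale differences (Hall and Heyde, 1980, Theorem 2.12) states that
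$$
E\Big|\sum_i\xi_i\Big|^p\le c_p\,E\Big[\Big(\sum_iE[\xi_i^2\mid\mathcal F_{i-1}]\Big)^{p/2}+\sum_i|\xi_i|^p\Big].
$$
Applying it to each $\bar Z_n(x)$ and integrating gives
$$
E\|1_{C_b^c}w\bar Z_n\|_p^p\le2c_p(\eta_b+1/b).
$$
In particular, $wZ_n\in L^p(\nu)$ with probability tending to one. Letting $b\to\infty$ in the approximation theorem used in Section 2 proves the convergence. ∎

## 5. Application 1: exponential average tests for the drift of a diffusion

### 5.1. Model and statistic

Let $dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t$, with Lipschitz coefficients and known $\sigma$. Suppose that $X$ is stationary and ergodic, and that its invariant law is absolutely continuous with a finite third moment. It is observed at times $0=t_0^n<\dots<t_n^n$, where $t_n^n\to\infty$ and $n\max_i(t_i^n-t_{i-1}^n)^2\to0$. These are the hypotheses of Tsukuda and Nishiyama (2018, Section 4).

To test $H_0:S=S_0$, let $\mu_0$ be the invariant law under $H_0$, and put $\Psi(x)=\int_{-\infty}^x\sigma^2\,d\mu_0$. Assume $\Psi(\infty)>0$, and take $\nu=d\Psi/\Psi(\infty)$. Define
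$$
U_n(x)=\frac1{\sqrt{t_n^n}}\sum_{i=1}^n1\{X_{t_{i-1}^n}\le x\}\big(X_{t_i^n}-X_{t_{i-1}^n}-S_0(X_{t_{i-1}^n})(t_i^n-t_{i-1}^n)\big),
$$
$$
\mathcal E_n(\lambda)=\int\exp\big(\lambda U_n(x)^2/\Psi(\infty)\big)\,\nu(dx).
$$
Exponential averages of this kind go back to Andrews and Ploberger (1994). The functional is not continuous in any $L^p$ norm with $p<\infty$, so an $L^p$ limit theorem does not give its limit.

### 5.2. Null distribution and consistency

**Proposition 5.1.** *Under $H_0$, for every $\lambda>0$, $\mathcal E_n(\lambda)$ converges in law to $\int_0^1e^{\lambda B(u)^2}\,du$.*

*Proof.* The proof of Proposition 4.1 of Tsukuda and Nishiyama (2018) writes $U_n$ as a sum of three terms. One tends to zero uniformly in probability. The other two are marked empirical processes satisfying the hypotheses in Remark 1.1, with variance limits $\Psi$ and $0$. By Theorem 1.1, $U_n$ converges weakly to $G$ in $\|\cdot\|_{[\infty]}$.

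The map $f\mapsto\int e^{\lambda f^2}d\nu$ is continuous on $L^\infty(\nu)$ for this norm. Indeed, if $\|f_j-f\|_{[\infty]}\to0$, then $f_j\to f$ in measure. For large $j$,
$$
\int e^{2\lambda f_j^2}\,d\nu\le e^{4\lambda\|f\|_\infty^2}\int e^{4\lambda(f_j-f)^2}\,d\nu\le2e^{4\lambda\|f\|_\infty^2},
$$
which gives uniform integrability. The continuous mapping theorem and Brownian scaling give the stated limit. ∎

By Jensen's inequality, $\mathcal E_n(\lambda)\ge e^{\lambda\mathcal D_n}$, where $\mathcal D_n=\int U_n^2\,d\nu/\Psi(\infty)$ is the Cramér–von Mises statistic. The new test is thus consistent against every alternative under which $\mathcal D_n\to^p\infty$.

*Remark 5.1.* Theorem 1.2 concerns general triangular arrays. It does not decide whether this particular process $U_n$ converges uniformly, a question raised in Remark 4.2 of Tsukuda and Nishiyama (2018).

## 6. Application 2: Anderson–Darling tests for time series with finite variance

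Let $\{X_i\}_{i\in\mathbb Z}$ be stationary and ergodic, with a continuous marginal distribution and natural filtration $\{\mathcal F_i\}$. No Markov property is assumed. The null hypothesis is that the residuals $\xi_i=X_i-S_0(X_{i-1})$ are martingale differences. Suppose $0<E\xi_1^2<\infty$, and put
$$
m_i^n=\xi_i/\sqrt n,\qquad \Psi(x)=E[\xi_1^21\{X_0\le x\}].
$$

**Proposition 6.1.** *Under the null hypothesis, $Z_n$ converges weakly to $G$ in every norm satisfying (N2). Moreover, $wZ_n$ converges weakly to $wG$ in $L^2(\nu)$ if and only if $\int\Psi w^2\,d\nu<\infty$.*

*Proof.* The ergodic theorem gives $E|V_n(x)-\Psi(x)|\to0$ for every $x\in[-\infty,\infty]$. The Lindeberg sum has mean $E[\xi_1^21\{|\xi_1|>\epsilon\sqrt n\}]\to0$. So Theorem 1.1 applies.

Since $E|V_n(x)-\Psi(x)|\le2\Psi(x)$, dominated convergence gives Assumption 1.2(ii) with $p=2$ whenever the integral is finite. Theorem 1.3 then applies. Conversely, if $wG$ is a random element of $L^2(\nu)$, it is Gaussian, and so $\int\Psi w^2\,d\nu=E\|wG\|_2^2<\infty$. ∎

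Take $w=\Psi^{-1/2}1\{\Psi>0\}$ and $\nu=d\Psi/\Psi(\infty)$. Then
$$
\int_{\{\Psi>0\}}\frac{Z_n(x)^2}{\Psi(x)}\,\nu(dx)\ \to^d\ \int_0^1\frac{B(u)^2}{u}\,du .
$$
The Anderson–Darling statistic can therefore be built from untransformed residuals under a second moment alone.
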